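# A short proof that richer information improves level-triggered consensus of single integrators but makes it inconsistent for many agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

An event-triggered scheme is consistent if it performs no worse than periodic control at the same average triggering rate. For noisy single integrators on a complete graph with a long-run quadratic disagreement cost, Meister, Antunes and Allgöwer showed that the consistency of level triggering depends on what the controllers know. With broadcast information alone, it achieves one third of the periodic cost. If the controllers also know their own states at all triggering instants, it loses to periodic control once there are sufficiently many agents. We give short, self-contained proofs of both statements and of the optimality of the underlying inputs. They use neither renewal theorems nor extreme value theory. We also prove that, at equal rates and for any number $n\ge2$ of agents, the additional information strictly lowers the event-triggered cost, which had been observed numerically.

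## 1 Introduction

Event-triggered control (ETC) transmits when a condition on the state is met, while time-triggered control (TTC) transmits according to a clock. For one noisy integrator, Åström and Bernhardsson [2] showed that level triggering has one third of the periodic cost at the same average rate. For consensus problems, the answer is less uniform. A level-triggered scheme is found numerically to be consistent in [1], whereas a similar one is proved in [7,8] to be inconsistent for many agents.

Meister, Antunes and Allgöwer [6] traced this difference to the information used by the controllers. They derive optimal inputs for broadcast information [6, Thm. 3], prove that the cost ratio is then $1/3$ [6, Thm. 9], and contrast this with the inconsistency under richer information [6, Thm. 12].

Their proof of the ratio reduces the cost to one triggering interval by Wald's equation and the renewal theorem, and then imports the single-loop result. The inconsistency is quoted from [8]. Its proof in [7] rests on a Gumbel limit theorem for the inter-event time, with convergence of two moments. The shortest argument we know, given in [5] for a non-cooperative version, still needs the Gumbel limit and adds a semicontinuity lemma for variances.

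Our contributions are as follows. (a) We obtain the ratio $1/3$ by subtracting two instances of Itô's formula, with no reduction to one interval and no appeal to the single-loop result. (b) We prove inconsistency by evaluating a crude Gaussian tail estimate at two points, with no limit law. (c) We prove that the richer information strictly improves the ETC cost, which [6] establishes numerically. We also include a brief proof of input optimality that covers both information scenarios, for triggering rules that are symmetric in the sense of Definition 2.

Several ingredients are known. The orthogonal decomposition behind optimality and the cancellation of cross terms by sign changes appear in [6,7]. The idea that the variance of the inter-event time causes the inconsistency is due to [7]. Fourth-moment expressions for the sampling cost are used in [5,10], and quartic value functions in [4]. Fukasawa [3] explains the advantage of hitting times over equidistant sampling through the kurtosis of the increments.

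Section 2 states the problem and Section 3 gives the optimal inputs. Section 4 contains the consistency results, Section 5 compares them with published simulations, and Section 6 concludes.

*Notation:* We write $1_n$ for the vector of ones and $L=nI_n-1_n1_n^\top$ for the Laplacian of the complete graph. Thus $L$ is positive semi-definite and $L1_n=0$. The Dirac impulse is $\delta$, the variance is $\mathbb V$, $a\wedge b=\min(a,b)$, and $f(t^-)$ is a left limit. We use Itô's formula, optional stopping, the strong Markov property and the reflection principle in their textbook forms [9].

## 2 Problem formulation

This section recalls the model of [6] in a notation that covers both information scenarios.

### 2.1 Setup

Consider $n\ge2$ agents with dynamics

$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0, \tag{1}$$

where $v_1,\dots,v_n$ are independent standard Wiener processes. Inputs may be impulsive, and states are taken right-continuous. The cost is

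$$J:=\limsup_{M\to\infty}\frac1M\,\mathbb E\int_0^M x(t)^\top Lx(t)\,\mathrm dt. \tag{2}$$

**Definition 1 (Consistency, [1,6])** *An ETC scheme is consistent if its cost does not exceed that of the optimal periodic scheme with the same average triggering rate.*

### 2.2 Triggering instants

Agent $i$ broadcasts at its *local* instants $0=t^i_0<t^i_1<\cdots$. These are finite stopping times of $v$ that tend to infinity and do not depend on the input. Merging them gives the *global* instants $0=t_0<t_1<\cdots$.

### 2.3 Information scenarios

The controllers know the past triggering instants and their initiators. Beyond that, there are two scenarios.

- **(b)** Every controller knows, for each $j$, the path of $x_j$ up to the latest local instant of agent $j$.
- **(bl)** In addition, controller $i$ knows the path of $x_i$ up to the latest global instant.

Define the *reset instants* of agent $i$ by $s^i_k:=t^i_k$ in (b) and $s^i_k:=t_k$ in (bl). Let $s_i(t)$ be the latest one in $[0,t]$. The noise that no controller has yet seen is

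$$e_i(t):=v_i(t)-v_i(s_i(t)).$$

Let $\mathcal F_t$ be generated by the triggering instants in $[0,t]$, their initiators, and the stopped paths $v_j(\cdot\wedge s_j(t))$, $j=1,\dots,n$. Since $x=v+U$ with $U(t):=\int_{[0,t]}u$, this is the pooled information of all controllers. We call an input *admissible* if $U(t)$ is $\mathcal F_t$-measurable for all $t$. This includes every causal input based on the information above.

**Definition 2 (Symmetric scheme)** *Let $R^i_k$ reverse the sign of the increments after $s^i_k$, of $v_i$ in scenario (b) and of the whole vector $v$ in scenario (bl). A triggering scheme is symmetric if each $R^i_k$ leaves the triggering instants in $[0,s^i_{k+1}]$ and their initiators unchanged.*

## 3 Optimal control inputs

The following result corresponds to [6, Thms. 3 and 5]. Let $c_0=0$, and for $k\ge1$ let the consensus point $c_k$ be any function of the information broadcast up to $t_k$.

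**Theorem 3** *In either scenario, let the triggering scheme be symmetric and set*

$$u_i(t)=\sum_{k\ge1}\delta(t-t_k)\,(c_k-\hat x_{i,k}), \tag{3}$$

*where $\hat x_{i,k}=x_i(t_k^-)$ if $t_k$ is a reset instant of agent $i$, and $\hat x_{i,k}=c_{k-1}$ otherwise. Then*

$$x(t)=c_k1_n+e(t)\ \text{ for } t\in[t_k,t_{k+1}),\qquad \mathbb E[e(t)\mid\mathcal F_t]=0 .$$

*Moreover, (3) minimizes $\mathbb E[x(t)^\top Lx(t)]$ for every $t$, and hence (2), among all admissible inputs.*

The proof is given in Appendix A. Controller $i$ can compute (3) from its own information. The theorem also identifies the state estimate: it is the current consensus point, except that a reset reveals the state just before the impulse.

**Remark 4** In [6], symmetry is worded as invariance under $v\mapsto-v$ and is used to infer $\mathbb E[e(t)\mid\mathcal F_t]=0$. For this inference, the sign change must act on the unseen noise, as in Definition 2. For example, let agent 1 trigger at time 1, and afterwards whenever $\operatorname{sign}(v_1(1))\,e_1$ leaves $(-2,1)$. This rule is invariant under $v\mapsto-v$, but the agent's silence gives $e_1$ a nonzero conditional mean. All schemes compared in [6] satisfy Definition 2.

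## 4 Consistency analysis

From now on, the input is (3). We compare two symmetric schemes in each scenario.

- Under *TTC*, the reset instants are deterministic with spacing $T_{\rm TT}$. In (b), the agents may have different offsets.
- Under *ETC*, agent $i$ triggers when $|e_i(t^-)|$ reaches a threshold $\Delta>0$. By Theorem 3, this is the level-triggering rule of [6] on the estimation error.

In these schemes, replacing $v_i$ by $-v_i$ preserves all triggering instants and negates only the component $e_i$ of $e$. Hence $\mathbb E[e_i(t)e_j(t)]=0$ for $i\ne j$, and Theorem 3 gives

$$\mathbb E[x(t)^\top Lx(t)]=(n-1)\sum_{i=1}^n\mathbb E[e_i(t)^2]. \tag{4}$$

**Proposition 5** *In both scenarios, $J_{\rm TT}(T_{\rm TT})=n(n-1)\,T_{\rm TT}/2$.*

**PROOF.** The function $\mathbb E[e_i(t)^2]=t-s_i(t)$ is a sawtooth with time average $T_{\rm TT}/2$. Insert this into (4). ∎

Under ETC, all $e_i$ have the same law, so it suffices to study $e_1$. Write $s_k:=s^1_k$ and $\xi_k:=v_1(s_k)-v_1(s_{k-1})$. The process $e_1$ stays in $[-\Delta,\Delta]$, follows $v_1$ between resets, and jumps from $\xi_k$ to $0$ at $s_k$. Apply Itô's formula to $e_1^2$ and $e_1^4$. The stochastic integrals have bounded integrands and thus mean zero, so

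$$\mathbb E[e_1(M)^2]=M-\mathbb E\sum_{k\ge1:\,s_k\le M}\xi_k^2, \tag{5}$$

$$\mathbb E[e_1(M)^4]=6\,\mathbb E\int_0^Me_1^2\,\mathrm dt-\mathbb E\sum_{k\ge1:\,s_k\le M}\xi_k^4. \tag{6}$$

For the first reset $T:=s_1$ and $\xi:=\xi_1=v_1(T)$, the same formulas at $T\wedge t$ give, as $t\to\infty$,

$$\mathbb E[\xi^2]=\mathbb E[T],\qquad \mathbb E[\xi^4]=6\,\mathbb E\int_0^Tv_1^2\,\mathrm dt. \tag{7}$$

### 4.1 Broadcast information only

In scenario (b), an agent is reset only when it reaches the threshold itself. This yields the consistency theorem [6, Thm. 9] directly.

**Theorem 6** *In scenario (b), for all $n\ge2$ and $\Delta>0$, the mean local inter-event time is $\mathbb E[T]=\Delta^2$, and*

$$J^{\rm b}_{\rm ET}(\Delta)=n(n-1)\frac{\Delta^2}{6}=\frac13\,J^{\rm b}_{\rm TT}(\mathbb E[T]).$$

*In particular, the ETC scheme is consistent.*

**PROOF.** We have $\xi_k^2=\Delta^2$ for all $k$, so $\mathbb E[T]=\Delta^2$ by (7). Subtract $\Delta^2$ times (5) from (6). The sums cancel, leaving

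$$6\,\mathbb E\int_0^Me_1^2\,\mathrm dt-\Delta^2M=\mathbb E\big[e_1(M)^4-\Delta^2e_1(M)^2\big].$$

The right-hand side is bounded by $\Delta^4$ in absolute value. Divide by $M$, let $M\to\infty$, and use (4) and Proposition 5. ∎

### 4.2 Broadcast and local information

In scenario (bl), every event resets all agents. Thus $T=\min_i\tau_i$, where $\tau_i$ is the exit time of $v_i$ from $(-\Delta,\Delta)$. The sums in (5) and (6) no longer cancel, but they are asymptotically proportional. Define the kurtosis

$$\kappa_n:=\frac{\mathbb E[\xi^4]}{\mathbb E[\xi^2]^2},$$

which by Brownian scaling does not depend on $\Delta$.

**Lemma 7** *In scenario (bl), the global triggering rate is $1/\mathbb E[T]$, and*

$$J^{\rm bl}_{\rm ET}(\Delta)=n(n-1)\frac{\mathbb E[\xi^4]}{6\,\mathbb E[\xi^2]}=\frac{\kappa_n}{3}\,J^{\rm bl}_{\rm TT}(\mathbb E[T]).$$

The proof is given in Appendix B. We now recover [6, Thm. 12].

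**Theorem 8** *There is an $n_0$ such that, in scenario (bl), $J^{\rm bl}_{\rm ET}(\Delta)>J^{\rm bl}_{\rm TT}(\mathbb E[T])$ for all $n\ge n_0$ and $\Delta>0$.*

**PROOF.** We must show $\kappa_n>3$, and may take $\Delta=1$. Let $F(t):=\mathbb P(\tau_1\le t)$ and $S:=1-F$. Optional stopping gives

$$\mathbb E[v_1(t)^2;\,\tau_1>t]+F(t)=\mathbb E[t\wedge\tau_1]\ge tS(t).$$

Multiply by $S(t)^{n-1}$, the probability that no other agent has exited, and integrate over $t$:

$$\mathbb E\int_0^Tv_1^2\,\mathrm dt\ \ge\ \int_0^\infty tS^n\,\mathrm dt-\int_0^\infty FS^{n-1}\,\mathrm dt\ \ge\ \frac{\mathbb E[T^2]}2-\frac1{n-1}.$$

The last step uses $\int_0^\infty S\,\mathrm dt=\mathbb E[\tau_1]=1$ and $(n-1)FS^{n-2}\le1$, the left side of the latter being a binomial probability. By (7), it follows that

$$\frac{\kappa_n}3\ \ge\ 1+\frac{\mathbb V[T]-2/(n-1)}{\mathbb E[T]^2}. \tag{8}$$

It remains to show that $\mathbb V[T]>2/(n-1)$ for large $n$. The reflection principle gives $\mathbb P(v_1(t)\ge1)\le F(t)\le4\,\mathbb P(v_1(t)\ge1)$, so $\ln F(t)\sim-1/(2t)$ as $t\downarrow0$. Take

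$$a=\frac1{3\ln n}<b=\frac2{5\ln n},\qquad\text{so that}\quad F(a)=n^{-3/2+o(1)},\quad F(b)=n^{-5/4+o(1)}.$$

Then $\mathbb P(T\le a)=1-(1-F(a))^n=n^{-1/2+o(1)}$ and $\mathbb P(T>b)\ge1-nF(b)\to1$. With $T'$ an independent copy of $T$,

$$\mathbb V[T]=\tfrac12\mathbb E[(T-T')^2]\ge(b-a)^2\,\mathbb P(T\le a)\,\mathbb P(T>b)=n^{-1/2+o(1)}.$$

This exceeds $2/(n-1)$ for all large $n$. ∎

### 4.3 Relating the two scenarios

To compare the scenarios, fix a common global rate of $1/h$ transmissions per unit time. In (b), each agent then transmits at rate $1/(nh)$, so $T^{\rm b}_{\rm TT}=\Delta_{\rm b}^2=nh$. In (bl), we need $T^{\rm bl}_{\rm TT}=\mathbb E[T]=h$. The results above give the following values of $J/(n(n-1)h)$.

| Scenario | TTC | ETC |
|---|---|---|
| (b) | $n/2$ | $n/6$ |
| (bl) | $1/2$ | $\kappa_n/6$ |

**Theorem 9** *For every $n\ge2$ and at equal global triggering rates,*

$$\frac{J^{\rm bl}_{\rm TT}}{J^{\rm b}_{\rm TT}}=\frac1n,\qquad \frac{J^{\rm bl}_{\rm ET}}{J^{\rm b}_{\rm ET}}=\frac{\kappa_n}n<1 .$$

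**PROOF.** Only $\kappa_n<n$ remains to be shown. Take $\Delta=1$ in scenario (bl). At time $T$, one coordinate of $v$ has modulus 1. The others are almost surely nonzero, because $v_i$ is independent of $\tau_j>0$ for $i\ne j$. Hence $n\,\mathbb E[\xi^2]=\mathbb E\sum_iv_i(T)^2>1$. Since $\xi^4\le\xi^2$, we obtain $\kappa_n\le1/\mathbb E[\xi^2]<n$. ∎

The phenomenon described in [6] therefore amounts to the inequalities $3<\kappa_n<n$ for large $n$. The upper bound says that the additional information improves ETC. The lower bound says that it improves TTC by so much more that consistency is lost.

## 5 Numerical illustration

We ran no new simulations, but the data in [6, Table 1] can be read through the table above. For $h\approx0.5$ and $n=3,10,50$, the reported ETC costs in scenario (b) are within 3% of the predicted values. Those in scenario (bl) correspond to $\kappa_n\approx1.88$, $2.66$ and $3.04$. These estimates lie below $n$ and exceed 3 in the last case, in agreement with Theorems 8 and 9.

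## 6 Conclusions

For single-integrator consensus on a complete graph, the performance of level triggering is determined by the second and fourth moments of the error at a reset. With broadcast information, this error has constant modulus, which gives the ratio $1/3$. With additional local information, its kurtosis stays below $n$ but exceeds the Gaussian value 3 for large $n$. Our argument does not determine the smallest valid $n_0$, nor does it address other agent dynamics.

## A Proof of Theorem 3

Firstly, we show $\mathbb E[e_i(t)\mid\mathcal F_t]=0$. Fix $k$ and let $A:=\{s^i_k\le t<s^i_{k+1}\}$. By the strong Markov property, $R^i_k$ preserves the law of $v$. By Definition 2, it preserves $A$. On $A$, it leaves the generators of $\mathcal F_t$ unchanged and negates $e_i(t)$. Hence $\mathbb E[e_i(t);A\cap B]=0$ for all $B\in\mathcal F_t$. Sum over $k$, which is justified by $|e_i(t)|\le2\max_{s\le t}|v_i(s)|$.

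Secondly, any admissible input gives $x(t)=z(t)+e(t)$, where $z_i(t):=U_i(t)+v_i(s_i(t))$ is $\mathcal F_t$-measurable. Conditioning on $\mathcal F_t$ removes the cross term, so

$$\mathbb E[x(t)^\top Lx(t)]=\mathbb E[e(t)^\top Le(t)]+\mathbb E[z(t)^\top Lz(t)].$$

The first term does not depend on the input. The second is nonnegative and vanishes if $z(t)$ is a multiple of $1_n$.

Thirdly, under (3), $z$ starts at $c_01_n$ and is constant between global instants. Suppose $z(t_k^-)=c_{k-1}1_n$. If agent $i$ is reset at $t_k$, the impulse gives $x_i(t_k)=c_k$ while $e_i(t_k)=0$, so $z_i(t_k)=c_k$. Otherwise, $e_i$ is continuous at $t_k$ and the impulse adds $c_k-c_{k-1}$ to $z_i$. By induction, $z=c_k1_n$ on $[t_k,t_{k+1})$. ∎

## B Proof of Lemma 7

Let $m(M):=\sum_{k\ge1}\mathbb P(t_{k-1}\le M)$. By the strong Markov property, $\xi_k$ has the law of $\xi$ and is independent of $t_{k-1}$. Thus, for $p\in\{2,4\}$,

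$$\mathbb E\sum_{k\ge1:\,t_{k-1}\le M}\xi_k^p=m(M)\,\mathbb E[\xi^p].$$

This sum has exactly one more term than the corresponding sum in (5) or (6), and that term lies in $[0,\Delta^p]$. Since $|e_1|\le\Delta$, these two identities become

$$M=m(M)\,\mathbb E[\xi^2]+O(1),\qquad 6\,\mathbb E\int_0^Me_1^2\,\mathrm dt=m(M)\,\mathbb E[\xi^4]+O(1).$$

By (7), the first gives the rate $m(M)/M\to1/\mathbb E[T]$. Dividing the second by the first and using (4) gives the cost. Proposition 5 and (7) then give the ratio $\kappa_n/3$. ∎
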